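# A NOTE ON EXACT SMOOTHING OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Two nondifferentiable symmetric dual programs have zero duality gap at a common point exactly when that point solves

$$z\in K,\qquad v\in K^*\cap\Phi(z),\qquad v^Tz=0,$$

where $K$ is a convex cone and $\Phi$ is a monotone operator formed from subdifferentials. Mollification makes $\Phi$ locally Lipschitz and keeps it monotone, but usually alters it almost everywhere. It is shown here that the alteration can be confined to a small set. Every monotone operator on $\mathbf R^d$ coincides with a Lipschitz *monotone* map on all but an arbitrarily small part of any subset of its domain of finite measure. Quantitatively, suppose that a maximal monotone operator with domain $\mathbf R^d$ equals some $\ell$-Lipschitz map outside a set of finite measure $a$. Then, for each $L\ge C\ell$, it equals a monotone $L$-Lipschitz map outside a set of measure at most $C\ell a/L$. The constant $C$ depends only on $d$, and the rate $1/L$ is best possible. No convex potential, and no strict monotonicity, is assumed.

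## 1. Introduction

Let $T\subset\mathbf R^n$ and $S\subset\mathbf R^m$ be closed convex cones, with dual cones $T^*$ and $S^*$. Let $f:\mathbf R^n\times\mathbf R^m\to\mathbf R$ be convex in $x$ and concave in $y$. Craven [6] studied the following nondifferentiable form of the symmetric dual programs of Dantzig, Eisenberg and Cottle [7]:

(NPS): Minimize $f(x,y)-p^Ty$ subject to $x\in T$, $-p\in S^*\cap\partial_y(-f)(x,y)$;

(NDS): Maximize $f(x,y)-q^Tx$ subject to $y\in S$, $q\in T^*\cap\partial_xf(x,y)$.

Put $z=(x,y)$, $v=(q,-p)$, $K=T\times S$ and $\Phi(z)=\partial_xf(z)\times\partial_y(-f)(z)$. At a point feasible for both problems, the objectives differ by $v^Tz$. So zero duality gap at a common point amounts to the complementarity problem

(CP): Find $z\in K$ and $v\in K^*\cap\Phi(z)$ with $v^Tz=0$.

The operator $\Phi$ is *monotone*: $(v-v')^T(z-z')\ge0$ whenever $v\in\Phi(z)$ and $v'\in\Phi(z')$. The method of [6] is to mollify, to apply a theorem that needs derivatives of $\Phi$, and to pass to the limit. The smoothed problems keep the monotonicity, but their constraints and duality gaps are only approximations to the given ones. This raises a question about any monotone operator. Can it be made Lipschitz, and kept monotone, without changing it at all at most points?

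Two partial answers are known. First, a monotone operator is differentiable almost everywhere (Mignot [14]), and has locally bounded variation inside its domain (Alberti and Ambrosio [2]). The truncation method of Liu [13] and Acerbi and Fusco [1] therefore gives a Lipschitz map agreeing with it outside a small set. That map need not be monotone, and its values on the set of agreement cannot always be extended to a monotone Lipschitz map (see Section 3). Second, Azagra and Hajłasz [4] proved that a convex function on $\mathbf R^d$ agrees with a $C^{1,1}$ convex function on most of any set of finite measure; see also [3]. This settles the case where $\Phi$ is the subdifferential of a convex function. Those proofs use envelopes of the potential, or its epigraph, and a general monotone operator has neither.

*In this note the question is answered affirmatively for every monotone operator in finite dimensions, on subsets of its domain of finite measure, with the optimal relation between the Lipschitz constant and the size of the exceptional set.* Theorem 1 shows that requiring monotonicity of a Lipschitz truncation costs only a factor depending on the dimension. The qualitative statement is Theorem 2(b). The proof repeats the mollification of [6] at all dyadic scales, each time only where the operator is steep.

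To see that $\Phi$ above is monotone, compare $f(x,y')$ with both $f(x,y)$ and $f(x',y')$. This gives

$$f(x,y)-f(x',y')\ge q'^T(x-x')+p^T(y-y'),$$

the inequality behind weak duality (and the interpolation condition of [12]). Exchange the two points, and add.

Below, $C$ and $c$ denote positive constants depending only on $d$. Let $B(x,r)$ denote an open ball, $B_t=B(0,t)$, co the convex hull, and meas Lebesgue measure. Operators are identified with their graphs, and $\{\Phi\ne\Psi\}$ means $\{z:\Phi(z)\ne\{\Psi(z)\}\}$. The following standard facts [16, Chapter 12] will be used. A continuous monotone map on $\mathbf R^d$ is maximal. The domain of a maximal monotone operator has convex closure, and contains the interior of that closure. On this interior the operator is locally bounded, and is single-valued and continuous almost everywhere.

## 2. Exact smoothing for monotone operators

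From here on, $x,y,z$ denote points of $\mathbf R^d$. For $P=(x,v)$ and $P'=(x',v')$, write

$$[P,P']:=\langle x-x',v-v'\rangle .$$

Call two subsets $G,G'$ of $\mathbf R^d\times\mathbf R^d$ *$s$-close* if $[P,P']\ge-s^2$ for all $P\in G$ and $P'\in G'$. Thus each lies in the $s^2$-enlargement [5] of the other. Either set may be a single point. Expanding the quadratic form gives

$$[(1-\lambda)P+\lambda Z,\,Y]=(1-\lambda)[P,Y]+\lambda[Z,Y]-\lambda(1-\lambda)[P,Z].\tag{1}$$

In the next lemma, (a) is the well-known Brøndsted–Rockafellar property. The extra dimension in (c) is a device used by Kopecká [11].

**LEMMA 1.** *Let $A$ be maximal monotone, and let $s,s'>0$.*

(a) *If $(x,v)$ is $s$-close to $A$, then some $(x',v')\in A$ has $|x-x'|=|v-v'|\le s$.*

(b) *If $G$ is $s$-close to $A$, and $G'$ is $s'$-close to $A$, then $G$ is $(s+s')$-close to $G'$.*

(c) *If $G$ is monotone and $s$-close to $A$, then $G$ has a maximal monotone extension that is $s$-close to $A$.*

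PROOF. Use the coordinates $u=x+v$ and $w=x-v$, in which $4[P,P']=|u-u'|^2-|w-w'|^2$. By Minty's theorem [15], the maximal monotone operators are exactly the graphs $w=N(u)$ of 1-Lipschitz maps $N:\mathbf R^d\to\mathbf R^d$. Let $N$ correspond to $A$.

For (a), take the point of $A$ with the same $u$. Then $[P,P']=-|x-x'|^2$.

For (b), let $(u,w)$ and $(u',w')$ represent points of $G$ and $G'$, and put $\bar u=(s'u+su')/(s+s')$. Comparing $w$ and $w'$ with $N(\bar u)$,

$$|w-w'|\le\sqrt{|u-\bar u|^2+4s^2}+\sqrt{|u'-\bar u|^2+4s'^2}=\sqrt{|u-u'|^2+4(s+s')^2}.$$

For (c), map $(u,0)\in\mathbf R^{d+1}$ to $N(u)$ for all $u$, and map $(u,2s)$ to $w$ whenever $(u,w)$ represents a point of $G$. This map is 1-Lipschitz. Extend it to $\mathbf R^{d+1}$ by Kirszbraun's theorem, and restrict the extension to $\mathbf R^d\times\{2s\}$. ∎

Now fix a smooth even probability density $\psi$ with support in $B_1$. Put $c_0=\int|\psi'|$, so that $c_0\ge1$, and put $\alpha=1/(24\sqrt d)$. Fix $\varepsilon>0$ so small that

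$$\sigma:=(9dc_0\varepsilon)^{1/2}\le\alpha/60 ,$$

and put $M=c_0/\varepsilon$ and $\theta=\varepsilon^2$. All these numbers depend only on $d$. For $r>0$, consider the following condition on a maximal monotone operator $A$:

$(I_r)$: The domain of $A$ is $\mathbf R^d$. On each open ball $B$ of radius $r$, either $A$ is single-valued and $M$-Lipschitz, or $\operatorname{diam}A(B)\le r$.

Given such an $A$, let $R=3\sqrt d\,r$, and let $\Pi$ consist of the $2d$ vectors $\pm Re_i$, where the $e_i$ are the coordinate vectors. Using any selection of $A$, define

$$F(x):=\int A(x+\varepsilon rw)\psi(w)\,dw,\qquad H(x):=(1-\theta)F(x)+\frac\theta{2d}\sum_{\pi\in\Pi}F(x+\pi),$$

$$O:=\{x:\ |F(x+\pi)-F(x)|>\alpha r\ \text{ for some }\pi\in\Pi\}.$$

The operator $A$ will be replaced by $H$ on the open set $O$. The last term of $H$ is included to obtain part (b) below, which restricts the points where this replacement can violate monotonicity.

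**LEMMA 2.** *Let $A$ satisfy $(I_r)$.*

(a) *The maps $F$ and $H$ are monotone and $M$-Lipschitz. Both $A$ and $H$ are $\sigma r$-close to $F$.*

(b) *If $Z\in A$ and $[(x,H(x)),Z]<0$, then*

$$[(x+\pi,F(x+\pi)),Z]\le 4d\sigma^2r^2/\theta\qquad\text{for all }\pi\in\Pi\cup\{0\}.$$

(c) *If $\tilde A$ is maximal monotone, is $\sigma r$-close to $F$, and contains $(x,H(x))$ for all $x\in O$, then $\tilde A$ satisfies $(I_{r/2})$.*

PROOF. (a) Both maps are averages of translates of a monotone map. If $A$ is $M$-Lipschitz on $B(x,r)$, then $\|F'(x)\|\le M$. Otherwise, differentiating the kernel gives $\|F'(x)\|\le c_0r/(\varepsilon r)=M$. So $F$ and $H$ are $M$-Lipschitz.

In both cases, $|A(x+\varepsilon rw)-A(x)|\le c_0r$ for $|w|<1$. For $(z,v)\in A$, monotonicity and $\int w\psi(w)\,dw=0$ then give

$$\langle F(x)-v,x-z\rangle\ge-\varepsilon r\int\langle A(x+\varepsilon rw)-A(x),w\rangle\psi(w)\,dw\ge-c_0\varepsilon r^2\ge-\sigma^2r^2 .$$

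Write $P_\pi=(x+\pi,F(x+\pi))$. Since $\sum\pi=0$, every $Z\in\mathbf R^d\times\mathbf R^d$ satisfies

$$[(x,H(x)),Z]=(1-\theta)[P_0,Z]+\frac\theta{2d}\sum_{\pi\in\Pi}[P_\pi,Z]-\frac\theta{2d}\sum_{\pi\in\Pi}\langle F(x+\pi)-F(x),\pi\rangle .\tag{2}$$

The subtracted term is at most $\theta MR^2=\sigma^2r^2$. Taking $Z\in F$ completes (a).

(b) The numbers $[P_\pi,Z]+\sigma^2r^2$ are nonnegative, by (a). By (2), a weighted mean of them is less than $2\sigma^2r^2$, and each weight is at least $\theta/(2d)$.

(c) By Lemma 1(a), every point of $\mathbf R^d$ is within $\sigma r$ of the domain of $\tilde A$. The closure of that domain is convex, so the domain is $\mathbf R^d$.

If $B(x,r/2)\subset O$, then $\tilde A=H$ on this ball, since $\tilde A$ is monotone and $H$ is continuous. Otherwise choose $x'\in B(x,r/2)\setminus O$. Let $|\xi|\le3r/2$, and put $w=F(x'+\xi)-F(x')$. Monotonicity of $F$ gives, for $\pi\in\Pi$,

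$$\langle w,\pi-\xi\rangle\le\langle F(x'+\pi)-F(x'),\pi-\xi\rangle\le\alpha r(R+3r/2).$$

Some $\pi\in\Pi$ has $\langle w,\pi\rangle\ge3r|w|$. Hence $|w|\le(2\sqrt d+1)\alpha r\le r/8$, and $\operatorname{diam}F(B(x,r))\le r/4$. By Lemma 1(a),

$$\operatorname{diam}\tilde A(B(x,r/2))\le r/4+2\sigma r\le r/2 .\qquad∎$$

**THEOREM 1.** *There is a constant $C$, depending only on $d$, with the following property. Let $\Phi$ be maximal monotone, with domain $\mathbf R^d$. Let $g:\mathbf R^d\to\mathbf R^d$ be $\ell$-Lipschitz, not necessarily monotone, with $\operatorname{meas}\{\Phi\ne g\}\le a$, where $\ell$ and $a$ are positive and finite. Then, for each $L\ge C\ell$, there is a monotone $L$-Lipschitz map $\Psi:\mathbf R^d\to\mathbf R^d$ such that*

$$\operatorname{meas}\{\Phi\ne\Psi\}\le C\ell a/L ,\tag{3}$$

$$\langle\Psi(x)-v,x-z\rangle\ge-C\ell^2a^{2/d}/L\qquad\text{for all }x\in\mathbf R^d,\ (z,v)\in\Phi .\tag{4}$$

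PROOF. Assume provisionally that $\Phi-\delta I$ is monotone for some $\delta>0$. Assume also that $g$ is $\gamma$-Lipschitz, where $0<\gamma\le\gamma_0$, and $\gamma_0\le1/20$ is a sufficiently small constant depending on $d$. A monotone $M$-Lipschitz map $\Psi$ will be found that is $C\gamma a^{1/d}$-close to $\Phi$ and satisfies $\operatorname{meas}\{\Phi\ne\Psi\}\le C\gamma a$. The constants will not depend on $\delta$.

*Construction of $\Psi$.* Put $V=\{\Phi\ne g\}$, and choose $b$ with $\operatorname{meas}B_b=2a$. Let $(y,v)\in\Phi$ with $v\neq g(y)$, and let $e$ be the unit vector along $v-g(y)$. Some $y'\in B(y+2be,b)$ lies outside $V$. Monotonicity gives

$$b\,|v-g(y)|\le\langle v-g(y),y'-y\rangle\le\langle g(y')-g(y),y'-y\rangle\le9\gamma b^2 .$$

Thus

$$|v-g(y)|\le9\gamma b\qquad\text{for all }(y,v)\in\Phi.\tag{5}$$

With $r_0=20\gamma b$, the image under $\Phi$ of any ball of radius $r_0$ has diameter at most $2\gamma r_0+18\gamma b\le r_0$. So $\Phi$ satisfies $(I_{r_0})$.

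Put $r_k=2^{-k}r_0$ and $A_0=G_0=\Phi$. Suppose that $A_k$ satisfies $(I_{r_k})$, and that $G_k\subset A_k\cap\Phi$. Form $R_k,F_k,H_k,O_k$ from $A_k$ and $r_k$ as above, and define

$$G_{k+1}:=\{Z\in G_k:\ [(x,H_k(x)),Z]\ge0\ \text{ for all }x\in O_k\}.$$

The set $G_{k+1}\cup\{(x,H_k(x)):x\in O_k\}$ is monotone, and is $\sigma r_k$-close to $F_k$ by Lemma 2(a). By Lemma 1(c), it has a maximal monotone extension $A_{k+1}$ that is $\sigma r_k$-close to $F_k$. By Lemma 2(c), $A_{k+1}$ satisfies $(I_{r_{k+1}})$, so the construction continues.

Lemma 1(b), applied through $A_{k+1}$, shows that $F_k$ and $F_{k+1}$ are $\frac32\sigma r_k$-close. Hence $F_k$ and $F_j$ are $3\sigma r_k$-close for all $j>k$. By Lemma 1(a), $|F_j-F_k|\le3(1+M)\sigma r_k$ everywhere. So $\{F_k\}$ converges uniformly to a monotone $M$-Lipschitz map $\Psi$, and

$$F_k\text{ and }A_k\text{ are both }4\sigma r_k\text{-close to }\Psi .\tag{6}$$

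For $k=0$, this is the required closeness of $\Phi$ and $\Psi$. By (6) and maximality of $\Psi$, also $\bigcap_kG_k\subset\Psi$. It remains to estimate the measure of $U:=\{\Phi\ne\Psi\}$.

*The position of an exceptional point.* For $h>0$, define

$$Q(y,\xi):=\langle\Psi(y+\xi)-\Psi(y-\xi),\xi\rangle,\qquad E(y,h):=\tfrac12\operatorname{co}\{\xi:Q(y,\xi)\le h\}.$$

The sets $E(y,h)$ are convex and symmetric. They have the following two properties (see the Appendix).

(E1): Any two points $P,P'$ of $\Psi$ lying over $y+E(y,h)$ satisfy $[P,P']\le16h$.

(E2): If $h'\le h$, and $y+\frac18E(y,h)$ meets $y'+\frac18E(y',h')$, then $E(y',h')\subset512\,E(y,h)$.

Put $h_k=32MR_k^2$. Define the constants $\lambda=\theta/d$ and $\mu=\sigma^2r_k^2/(16h_k)$. These depend only on $d$, and satisfy $\lambda\le\frac12$ and $\mu\le\frac18$. Let $\Omega$ be the open set

$$\Omega:=\{y:\ \operatorname{diam}\Psi(B(y,3R_k))>\alpha r_k/4\ \text{ for some }k\ge0\}.$$

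It will be shown that, for each $z\in U$, there are $y$ and $k$ with

$$z\in y+(4/\lambda)E(y,h_k),\qquad y+\mu E(y,h_k)\subset\Omega .\tag{7}$$

Choose $Z=(z,v)\in\Phi$ with $v\ne\Psi(z)$. Then $Z\in G_k\setminus G_{k+1}$ for some $k$; the subscript $k$ is now dropped. Some $x\in O$ has $[(x,H(x)),Z]<0$. Choose $\pi\in\Pi$ with $|F(x+\pi)-F(x)|>\alpha r$, and put

$$P_0=(x,F(x)),\qquad P_1=(x+\pi,F(x+\pi)),\qquad y=(1-\lambda)x+\lambda z,\qquad E=E(y,h).$$

By Lemma 2(b), $\lambda[P_i,Z]\le4\sigma^2r^2$ for $i=0,1$. By (6), the points $P_0,P_1,Z$ are $s$-close to $\Psi$, where $s=4\sigma r$.

Let $\xi=\frac\lambda2(z-x)$. The closeness of $P_0$ and of $Z$ gives

$$\tfrac\lambda2\langle\Psi(y-\xi)-F(x),z-x\rangle\ge-s^2,\qquad(1-\tfrac{3\lambda}2)\langle v-\Psi(y+\xi),z-x\rangle\ge-s^2 .$$

Therefore $Q(y,\xi)\le\frac\lambda2[P_0,Z]+2s^2\le34\sigma^2r^2\le h$, so $\xi\in2E$. This proves the first part of (7).

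By (1), each point $(1-\lambda)P_i+\lambda Z$ is $5\sigma r$-close to $\Psi$. Lemma 1(a) then supplies $Y_i=(y_i,\Psi(y_i))$, for $i=0,1$, with

$$|y_i-y|\le2R,\qquad|\Psi(y_1)-\Psi(y_0)|\ge\alpha r/2-10\sigma r\ge\alpha r/3 .$$

Since $Q(y,\zeta)\le2M|\zeta|^2$ for every $\zeta$, the set $E$ contains the closed ball of radius $2R$ about $0$. So $y_i\in y+E$.

Now take any $\zeta\in E$, and put $Y=(y+\zeta,\Psi(y+\zeta))$. By (E1), $\mu[Y_i,Y]\le\sigma^2r^2$. By (1), each point $(1-\mu)Y_i+\mu Y$ is then $\sigma r$-close to $\Psi$. Lemma 1(a) gives two points, within $2R+\sigma r<3R$ of $y+\mu\zeta$, at which the values of $\Psi$ differ by at least

$$\tfrac78\cdot\tfrac13\alpha r-2\sigma r>\alpha r/4 .$$

So $y+\mu\zeta\in\Omega$, and (7) is proved.

*A covering argument.* All the sets $E(y,h_k)$ lie in one fixed ball. Indeed, apply (6) with $k=0$, comparing $\Phi$ at $y\pm\xi/2$ with $\Psi$ at $y\pm\xi$. For any selection of $\Phi$,

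$$\delta|\xi|^2\le\langle\Phi(y+\xi/2)-\Phi(y-\xi/2),\xi\rangle\le Q(y,\xi)+64\sigma^2r_0^2 .$$

Let $t$ be large; how large may depend on $\delta$, $\gamma$ and $a$. For each $z\in U\cap B_t$, choose $y$ and $k$ as in (7). The sets $y+\frac18E(y,h_k)$ then lie in $B_{2t}$. For $k=0,1,2,\dots$ in turn, select a maximal family of these sets with index $k$, disjoint from each other and from those already selected. Each stage selects finitely many, since each set contains a ball of radius $R_k/4$. Write the selected sets as $\bar y_j+\frac18E_j$.

Each of the sets $y+\frac18E(y,h_k)$ meets a selected set whose index is at most $k$. By (E2) and (7), the corresponding $z$ lies in $\bar y_j+(65+2048/\lambda)E_j$. The sets $\bar y_j+\mu E_j$ are disjoint, and lie in $\Omega\cap B_{2t}$. Hence

$$\operatorname{meas}(U\cap B_t)\le C\sum_j\operatorname{meas}E_j\le C\operatorname{meas}(\Omega\cap B_{2t}).\tag{8}$$

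*The measure of $\Omega$.* Put $\varphi=\Psi-g$. This map is $(M+1)$-Lipschitz, and vanishes outside $U\cup V$. It is bounded, by (5), (6) and Lemma 1(a).

If $\gamma_0$ is small enough, each $y\in\Omega$ is the centre of a ball $B=B(y,3R_k)$ with $\operatorname{diam}\varphi(B)\ge\alpha r_k/8$. By Morrey's inequality, the mean of $|\varphi'|^{2d}$ over $B$ is at least $c$; here matrices carry the Euclidean norm. Since $|\varphi'|\le C$, the mean of $|\varphi'|^2$ is also at least $c$. The Hardy–Littlewood maximal inequality now gives, for large $t$,

$$\operatorname{meas}(\Omega\cap B_{2t})\le C\int_{B_{4t}}|\varphi'|^2 .\tag{9}$$

Let $\chi$ be a $1/(4t)$-Lipschitz function with values in $[0,1]$, equal to $1$ on $B_{4t}$ and to $0$ outside $B_{8t}$. Put $w=\chi\varphi$, and let $\Sigma$ be the symmetric part of $w'$. Then $w'=0$ almost everywhere outside $W:=(U\cup V)\cap B_{8t}$.

Take $t$ so large that $\sup|\varphi|\le4t\gamma$. Because $\Psi$ is monotone, each eigenvalue $\nu$ of $\Sigma$ lies in $[-2\gamma,M+2\gamma]$. Hence $\nu^2\le(M+1)(\nu+4\gamma)$, and

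$$|\Sigma|^2\le(M+1)(\operatorname{div}w+4d\gamma)\quad\text{almost everywhere on }W .$$

Since $w$ is Lipschitz with compact support, $\int\operatorname{div}w=0$. Also $\int|w'|^2=2\int|\Sigma|^2-\int(\operatorname{div}w)^2$, which is Korn's identity. Therefore

$$\int_{B_{4t}}|\varphi'|^2\le2\int_W|\Sigma|^2\le C\gamma\operatorname{meas}W .\tag{10}$$

Write $\beta(t)=\operatorname{meas}(U\cap B_t)$. Combining (8), (9) and (10) gives, for all large $t$,

$$\beta(t)\le C_1\gamma\,\big(a+\beta(8t)\big),$$

where $C_1$ depends only on $d$. Require that $C_1\gamma_0\le8^{-d}/2$. Since $\beta(t)\le Ct^d$, the remainder $(C_1\gamma)^j\beta(8^jt)$ after $j$ iterations tends to $0$. So $\beta(t)\le2C_1\gamma a$ for all large $t$, and $\operatorname{meas}U\le2C_1\gamma a$.

*Removal of the provisional assumptions.* Let $\Phi$ and $g$ be as in the theorem. Let $0<\delta\le\ell$ and $L\ge2M\ell/\gamma_0$. Apply the result just proved to $(M/L)(\Phi+\delta I)$ and $(M/L)(g+\delta I)$, with $\gamma=2M\ell/L$, and multiply by $L/M$. This gives monotone $L$-Lipschitz maps $\Psi_\delta$, satisfying (3) and (4) for $\Phi+\delta I$, with $C$ independent of $\delta$.

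Each $\Psi_\delta$ agrees with $\Phi+\delta I$ somewhere in a fixed ball, so the family is locally bounded. Along some sequence $\delta_j\downarrow0$, it converges locally uniformly to a monotone $L$-Lipschitz map $\Psi$, which satisfies (4). Each point of $\{\Phi\ne\Psi\}$ lies in $\{\Phi+\delta_jI\ne\Psi_{\delta_j}\}$ for all large $j$. So (3) follows from Fatou's lemma. ∎

**THEOREM 2.** *In each of the following cases, $\Psi$ denotes a monotone map from $\mathbf R^d$ to $\mathbf R^d$, and $C$ depends only on $d$.*

(a) *If $\Phi:B_3\to\mathbf R^d$ is monotone with $|\Phi|\le1$, and $L\ge C$, then some $L$-Lipschitz $\Psi$ satisfies*

$$\operatorname{meas}(B_1\cap\{\Phi\ne\Psi\})\le C/L .$$

*The order $1/L$ cannot be improved.*

(b) *Let $\Phi$ be any monotone operator on $\mathbf R^d$, let $X$ be a subset of its domain of finite measure, and let $\tau>0$. Then some Lipschitz $\Psi$ satisfies*

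$$\operatorname{meas}(X\cap\{\Phi\ne\Psi\})<\tau .$$

(c) *If $\Phi:\mathbf R^d\to\mathbf R^d$ is monotone and belongs to $W^{1,1}_{\rm loc}$, and $L>0$, then some $L$-Lipschitz $\Psi$ satisfies*

$$\operatorname{meas}\{\Phi\ne\Psi\}\le\frac CL\int_{\{|\Phi'|>L/C\}}|\Phi'| .$$

PROOF. A monotone map defined on all of $\mathbf R^d$ differs from its maximal extension only on a null set. So the conclusion (3) of Theorem 1 applies to such maps.

(a) Let $\chi(z)=\min\{1,(3-|z|)_+\}$, and let $g$ be the gradient of the convex function $(|z|-1)_+^2$. Then $g$ is 2-Lipschitz, vanishes on $B_1$, and has $g'(z)\ge I$ when $|z|\ge2$. Put $\hat\Phi=\chi\Phi+g$, taking $\chi\Phi=0$ outside $B_3$.

For any $z,z'$, let $\rho$ be the length of the part of the segment joining them that lies in $B_3\setminus B_2$. Then

$$\langle(\chi\Phi)(z)-(\chi\Phi)(z'),z-z'\rangle\ge-|\chi(z)-\chi(z')|\,|z-z'|\ge-\rho|z-z'|,$$

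while $\langle g(z)-g(z'),z-z'\rangle\ge\rho|z-z'|$. So $\hat\Phi$ is monotone. It equals $\Phi$ on $B_1$, and equals $g$ outside $B_3$. Apply Theorem 1 with $\ell=2$ and $a=\operatorname{meas}B_3$.

For sharpness, take $\Phi(z)=(\operatorname{sign}z_1)e_1$ and $L\ge4$. On each line parallel to $e_1$ that meets $B_{1/2}$, any $L$-Lipschitz map differs from $\Phi$ on a subset of $B_1$ of length at least $2/L$. So the exceptional set has measure at least $c/L$. The corresponding $\hat\Phi$ shows that the order $1/L$ in (3) is also best possible.

(b) It may be assumed that $\Phi$ is maximal. Almost all of its domain is then interior. Choose a compact $X'\subset X$ in that interior, with $\operatorname{meas}(X\setminus X')<\tau/2$. A selection of $\Phi$ on $X'$ is bounded.

By the theorem of Debrunner and Flor [8], a monotone map from a subset of $\mathbf R^d$ into a compact convex set extends to a monotone map from all of $\mathbf R^d$ into that set. Extend the selection in this way, rescale its argument and its values, and apply (a) with $L$ large. This suffices, since $\Phi$ is single-valued almost everywhere on $X'$.

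(c) The result is immediate if the integral is zero or infinite. Otherwise use the classical truncation lemma ([1], [13]; see [9, Section 6.6]). For each $\ell>0$, it gives an $\ell$-Lipschitz map $g$ with

$$\operatorname{meas}\{\Phi\ne g\}\le\frac C\ell\int_{\{|\Phi'|>\ell/C\}}|\Phi'| .$$

Apply Theorem 1, with $L/\ell$ equal to the constant of that theorem. ∎

## 3. Discussion

The exceptional set cannot be prescribed arbitrarily. In $\mathbf R^2$, assign the values $0,e_2,0$ to the points $-e_1,0,e_1$. These data are monotone and 1-Lipschitz. Apply (1) to the two outer points, with $\lambda=\frac12$. It shows that every maximal monotone extension also takes the value $0$ at the origin. So no monotone extension to $\mathbf R^2$ is even continuous. This is why the sets $G_k$ are chosen together with the smoothing.

For the operator of (NPS) and (NDS), Theorem 2(b) gives a Lipschitz monotone problem of the form (CP). Within any bounded region, and apart from a set of arbitrarily small measure, it has exactly the same feasible points, and the same values of $v^Tz$, as the given problem. A solution of (CP) may lie in the exceptional set. However, under the hypotheses of Theorem 1, any solution $z^*$ of the problem for $\Psi$ satisfies, by (4),

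$$v^T(z-z^*)\ge-C\ell^2a^{2/d}/L\qquad\text{for all }z\in K,\ v\in\Phi(z).$$

Thus $z^*$ is an approximate solution of (CP) in Minty's form.

If $\Phi-\kappa I$ is monotone for some real $\kappa$, then Theorem 2(b) may be applied to $\Phi-\kappa I$. So a modulus of strong monotonicity, or a one-sided Lipschitz constant, can be preserved exactly.

The map $\Psi$ is not asserted to be continuously differentiable. Nor is it asserted to come from a convex or convex-concave function when $\Phi$ does, so the result of [4] on potentials is not contained in Theorem 2. The covering argument and the constants depend on finite dimension.

## Appendix

The sets $E(y,h)$ are analogues, for a monotone map $\Psi:\mathbf R^d\to\mathbf R^d$, of the Macbeath regions of a convex body. Property (E2) corresponds to a lemma of Ewald, Larman and Rogers [10].

To prove (E1), translate so that $y=0$ and $\Psi(0)=0$. Write $Q(\xi)=Q(0,\xi)$, and put

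$$\omega(\xi)=\langle\Psi(\xi),\xi\rangle,\qquad D(\xi,\zeta)=\langle\Psi(\xi)-\Psi(\zeta),\xi-\zeta\rangle,$$

$$J(\xi,\zeta)=\langle\Psi(\xi),\zeta\rangle+\langle\Psi(\zeta),\xi\rangle=\omega(\xi)+\omega(\zeta)-D(\xi,\zeta).$$

Then $\omega\ge0$, $D\ge0$ and $Q(\xi)=\omega(\xi)+\omega(-\xi)$. The four numbers $J(\pm\xi,\pm\zeta)$ have sum zero. So the four nonnegative numbers $D(\pm\xi,\pm\zeta)$ have sum $2Q(\xi)+2Q(\zeta)$, and

$$D(\xi,\zeta)\le2Q(\xi)+2Q(\zeta).\tag{11}$$

Let $\xi\in E(0,h)$, say $\xi=\sum a_i\xi_i$ with $a_i\ge0$, $\sum a_i=\frac12$ and $Q(\xi_i)\le h$. Then $J(\xi,\xi_i)\le\omega(\xi)+h$, and $J(\xi_i,\xi_j)\ge-4h$ by (11). Hence

$$\omega(\xi)=\sum_ia_iJ(\xi,\xi_i)-\tfrac12\sum_{i,j}a_ia_jJ(\xi_i,\xi_j)\le\tfrac12\big(\omega(\xi)+h\big)+\tfrac12h .$$

Thus $\omega\le2h$ on $E(0,h)$, and $Q\le4h$ there by symmetry. Now (E1) follows from (11).

To prove (E2), write $E=E(y,h)$ and $E'=E(y',h')$. Let $y''$ be a common point of $y+\frac18E$ and $y'+\frac18E'$. If $\xi\in\frac78E$, then $y''\pm\xi\in y+E$, so $Q(y'',\xi)\le8h$ by (E1). The same bound holds for $\xi\in\frac78E'$. Therefore $E'':=E(y'',8h)$ contains both $\frac7{16}E$ and $\frac7{16}E'$.

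Now let $\xi\in\frac14E'$. Then $y-y''\in\frac27E''$ and $\xi\in\frac47E''$, so $y\pm\xi\in y''+E''$. By (E1), $Q(y,\xi)\le64h$. Monotonicity along a line gives $Q(y,t\xi)\le tQ(y,\xi)$ for $0\le t\le1$. Hence $\xi/64\in2E$, and so $E'\subset512E$.
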